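# BEYOND SELF-NORMALIZATION: MINIMAX LIMITS OF ONE-SHOT SHARED BLOCK SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under grouped-query attention, a block-sparse decoder chooses one set of cache blocks for $g$ query heads from estimates of their block masses. If each head's log-mass error oscillates by at most $\Omega$, the self-normalized selector of SubCenSA is known to keep an $e^{-2\Omega}$ fraction of the mass kept by an oracle. We determine how far this can be improved by selectors that commit to their blocks before reading them. Selectors may randomize and may use $\Omega$. They are judged in expectation, in the worst case over caches and budgets. With $\Psi(\lambda)=(\lambda+(g-1)\lambda^2)/g$, the optimal ratio to the oracle is exactly $\Psi(e^{-\Omega})$ for retained mass and exactly $\Psi(e^{\Omega})$ for lost mass. The optimal additive regret is exactly half the known bound. For equal head weights, we also determine the best retention at every level of oracle mass, up to absolute constants. For equal weights, even $g$, and oracle loss at most $e^{-\alpha\Omega}$, the minimax loss tends to a staircase as $\Omega\to\infty$: its limit is $k/(2k+2)$ when $1+\frac1{k+1}<\alpha<1+\frac1k$ for an integer $k\ge1$. All lower bounds hold on explicitly constructed key caches that have identical SubCenSA indices.

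## 1 INTRODUCTION

At long context lengths, much of the cost of generating a token lies in reading the key-value (KV) cache. Block-sparse decoders estimate the attention mass of every block from a small index and fetch only $m$ blocks. Under grouped-query attention (GQA), these blocks must serve all $g$ query heads attached to one KV head. The usual rule divides each head's estimates by their sum, averages over heads, and keeps the $m$ largest scores (Zhao et al., 2025; Tian et al., 2026; Hwang, 2026).

SubCenSA (Anonymous, 2027) analyzes this *self-normalized* rule through the oscillation $\Omega$ of the log-mass errors across blocks. A single head retains at least $e^{-\Omega}$ times the mass of the best $m$ blocks, but the guarantee for a group drops to $e^{-2\Omega}$. One factor pays for misjudging blocks within a head. The other pays for misjudging the head's normalizer, which sets its weight against the other heads. This leaves open whether the second factor comes from the proof, from the rule, or from the problem itself.

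We answer this question for *one-shot* selectors, which choose all $m$ blocks before reading any of them. For fixed $g\ge2$, the answer depends on the objective. For retained mass, the second factor comes from the rule and can be replaced by a constant. For lost mass, which controls the worst-case output error, it comes from the problem: no selector improves the ratio $e^{2\Omega}$ by more than a factor $g/(g-1)$.

Our contributions are: (1) **Exact minimax constants.** For randomized selectors given bounds on the oscillation, we find the optimal expected retention ratio, lost-mass ratio, and additive regret. The results hold for every group size and all head weights, and explicit linear or convex programs attain them. (2) **Selection without a bound on the oscillation.** When the oracle's chosen blocks have mass $\gamma$, a rule that uses no normalizers retains at least $\gamma^2e^{-\Omega}$ in expectation. With equal weights, self-normalization can retain only $O(e^{-2\Omega})$ for any fixed $\gamma<1-1/g$. (3) **The dependence on oracle mass.** For equal weights, we determine the minimax retention curve up to absolute constants. For even $g$, we also find its staircase limit when the oracle loses exponentially little.

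## 2 Background and Related Work

**Shared selection.** We use the fixed-state, exact-arithmetic setting of Anonymous (2027). A group $G$ has $g$ heads with weights $\beta_h>0$ summing to one. The atoms $\mathcal X=\{\mathcal A\}\cup\mathcal O$ consist of a mandatory read $\mathcal A$ and $N$ optional blocks. Head $h$ gives atom $x$ a mass $M_h(x)>0$ and a probability $p_h(x)=M_h(x)/\sum_{x'}M_h(x')$. For $S\subseteq\mathcal O$, define the group mass and the lost mass by

$$J(S)=\sum_h\beta_hp_h(S),\qquad \ell(S)=1-J(\mathcal A\cup S)=J(\mathcal O\setminus S).$$

Given a budget $1\le m<N$, the oracle set $S^\star$ maximizes $J$ over $m$-subsets of $\mathcal O$. For values of norm at most $V$, the worst-case weighted output error of reading $\mathcal A\cup S$ is $2V\ell(S)$ (Anonymous, 2027, Theorem 5 and Corollary 6).

**Estimates and selectors.** An *instance* consists of a budget and positive estimates $\widehat M_h(x)$. Their normalized versions define $\widehat p_h$ and $\widehat J$. A *state* is a table of true masses. It is *admissible* if, for each head, $\log(M_h/\widehat M_h)$ varies over $\mathcal X$ by at most $\omega_h$. Rescaling a head's true masses does not change $p_h$, so we may write

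$$M_h(x)=y_h(x)\widehat M_h(x),\qquad 1\le y_h(x)\le e^{\omega_h}. \tag{1}$$

We call $y_h(x)$ a *multiplier*. Unless stated otherwise, $\omega_h=\Omega>0$ for every head, and we set $\kappa=e^\Omega$ and $\theta=e^{-\Omega}$. Then

$$w_h\widehat p_h(x)\le p_h(x)\le\kappa w_h\widehat p_h(x),\qquad w_h=\Big(\sum_x\widehat p_h(x)y_h(x)\Big)^{-1}\in[\theta,1]. \tag{2}$$

A *selector* receives the instance, the weights, and the bounds $\omega_h$, and returns a possibly random $m$-subset $S\subseteq\mathcal O$. Expectations are over its coins, with the state fixed beforehand. A *guarantee* must hold for every instance and every admissible state.

**Known guarantees.** The self-normalized set $\widehat S$ consists of the top $m$ blocks under $\widehat J$. Theorems 3 and 17 of Anonymous (2027) give

$$J(\widehat S)\ge e^{-2\Omega}J(S^\star),\qquad J(S^\star)-J(\widehat S)\le2\tau_G,\qquad \tau_G=\sum_h\beta_h\tanh(\omega_h/4). \tag{3}$$

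They also give $\widehat S=S^\star$ whenever the margin $\min_{B\in S^\star,\,C\in\mathcal O\setminus S^\star}\log(J(B)/J(C))$ exceeds $2\Omega$. The underlying comparison $\theta J\le\widehat J\le\kappa J$ immediately implies $\ell(\widehat S)\le e^{2\Omega}\ell(S^\star)$.

**Relation to prior work.** The closest other guarantee is that of LOCKS (Hwang, 2026, Theorem 1), which proves retention $e^{-4\eta}$ for the same rule when log-mass errors are at most $\eta$ in absolute value. This corresponds to $\Omega=2\eta$, and our selectors apply to those estimates too. Tian et al. (2026) and Zhang & Chen (2026) improve selection by improving the estimates. We keep the estimates fixed and optimize the decision.

Condition (1) defines a density-ratio class in the sense of DeRobertis & Hartigan (1981). Minimax-regret selection under interval or scenario uncertainty was studied by Averbakh (2001). Mastin et al. (2015) treat its randomized version through inclusion probabilities, as we do. In our problem, normalization couples the uncertain values of all blocks.

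Our ratio selectors build on proportional fairness (Nash, 1950; Kelly, 1997) and its shifted variants (Fain et al., 2018). The regret proof uses the sharp lower bound on symmetrized relative entropy in terms of total variation (Gilardoni, 2006). It extends the $\tanh(\omega/4)$ inequality of Reeb et al. (2011) that underlies (3). Appendix B combines minimax duality with probability matching (Thompson, 1933), a technique from bandit theory (Bubeck et al., 2015).

## 3 Method: Minimax Shared Selection

Expected mass depends only on the probabilities with which blocks are included. We therefore optimize over

$$Q=\Big\{\sigma\in[0,1]^{\mathcal O}:\sum_B\sigma_B=m\Big\}.$$

Systematic sampling turns any $\sigma\in Q$ into a random set of exactly $m$ blocks with these inclusion probabilities (Madow, 1949). For a function $p$ on atoms, write $p(\sigma)=\sum_{B\in\mathcal O}\sigma_Bp(B)$.

Table 1: Known guarantees and the best possible ones, for randomized one-shot selectors given the oscillation bounds.

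| Criterion | Self-normalized guarantee | Optimal value |
|---|---|---|
| Retained-mass ratio | $e^{-2\Omega}$ | $\frac1g e^{-\Omega}+(1-\frac1g)e^{-2\Omega}$ |
| Lost-mass ratio | $e^{2\Omega}$ | $\frac1g e^{\Omega}+(1-\frac1g)e^{2\Omega}$ |
| Additive regret | $2\tau_G$ | $\tau_G$ |
| Recovery margin, $g\ge2$ | $2\Omega$ | $2\Omega$ |

### 3.1 Optimal Ratios and Regret

Define

$$\psi(\lambda)=\frac{1+(g-1)\lambda}{g},\qquad \Psi(\lambda)=\lambda\psi(\lambda),\qquad \mathbf u(\sigma)=\big(\beta_h\widehat p_h(\sigma)\big)_{h\in G}.$$

Self-normalization acts as if all the unknown factors $w_h$ in (2) were equal. We instead require $\sigma$ to perform well for every $\mathbf w\in\{\theta,1\}^g$. For retained and lost mass, respectively, the requirements are

$$\mathbf w^\top\mathbf u(\sigma)\ge\psi(\theta)\max_{\sigma'\in Q}\mathbf w^\top\mathbf u(\sigma'), \tag{4}$$

$$\mathbf w^\top\mathbf u(\mathbf 1-\sigma)\le\psi(\kappa)\min_{\sigma'\in Q}\mathbf w^\top\mathbf u(\mathbf 1-\sigma'). \tag{5}$$

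Each system adds $2^g$ linear constraints to $Q$. Each right-hand side requires one top-$m$ computation.

**Theorem 1 (Optimal ratios).** *For every $g$, $\beta$, and $\Omega>0$, each of the systems (4) and (5) has a solution in $Q$.*

*(A) Any solution of (4) guarantees $\mathbb EJ(S)\ge\Psi(e^{-\Omega})J(S^\star)$.*

*(B) Any solution of (5) guarantees $\mathbb E\ell(S)\le\Psi(e^{\Omega})\ell(S^\star)$.*

*No selector guarantees a better constant in either inequality. Each inequality can also be achieved deterministically by reading at most $g-1$ extra blocks.*

Following one randomly chosen head already retains a fraction $e^{-\Omega}/g$ of the oracle mass. Part (A) shows that a selector can have this in addition to a $1-1/g$ share of the self-normalized guarantee, and no more. The improvement over (3) is a factor $1+(e^\Omega-1)/g$.

For additive regret, we allow a separate bound $\omega_h>0$ for each head. Set $c_h=2\sinh(\omega_h/2)$ and $\sigma_{\mathcal A}=1$, and consider the convex program

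$$\min_{\sigma\in Q}\ \sum_h\frac{\beta_h}{c_h}\log\sum_{x\in\mathcal X}\widehat M_h(x)e^{-c_h\sigma_x}. \tag{6}$$

**Theorem 2 (Optimal regret).** *For every $g$, $\beta$, and positive $(\omega_h)$:*

*(A) Any minimizer of (6) guarantees $J(S^\star)-\mathbb EJ(S)\le\tau_G$. No selector guarantees less.*

*(B) Ranking blocks by $\sum_h\beta_h\operatorname{sech}^2(\omega_h/2)\,\widehat p_h(B)$ guarantees regret at most $\sum_h\beta_h\tanh(\omega_h/2)$. No deterministic selector guarantees less.*

When the $\omega_h$ are equal, the rule in (B) is self-normalization. It is then optimal for regret among deterministic selectors, and randomization has the effect of halving $\Omega$. Appendices A.1 and A.2 prove the guarantees, and Section 4 proves their optimality.

### 3.2 Selection Without an Oscillation Bound

A useful bound on $\Omega$ may be unavailable during decoding. One way to avoid both this bound and the normalizers is to maximize a weighted product of unnormalized masses:

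$$\max_{\sigma\in Q}\ \sum_h\beta_h\log\widehat M_h(\sigma). \tag{7}$$

**Theorem 3 (Selectors that are not given $\Omega$).** *The following guarantees hold simultaneously for all $\Omega\ge0$.*

*(A) Any maximizer of (7) satisfies*

$$\mathbb EJ(S)\ge e^{-\Omega}J(S^\star)\max\Big\{J(S^\star),\ \min_h\beta_h\Big\}.$$

*The same bound can be achieved deterministically with at most $g-1$ extra blocks.*

*(B) Return $\widehat S$ with probability $\frac{g-1}{2g-1}$, and return each head's own estimated top-$m$ set with probability $\frac1{2g-1}$. Then*

$$\mathbb EJ(S)\ge\frac{g}{2g-1}\,\Psi(e^{-\Omega})J(S^\star).$$

*No selector that is not given $\Omega$ can replace $g/(2g-1)$ by a larger constant for all $\Omega$.*

When $J(S^\star)$ is a constant, part (A) recovers the single-head order $e^{-\Omega}$ with no dependence on $g$. The next result shows that a sharper analysis of self-normalization could not do the same.

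**Proposition 4 (Limits of the self-normalized guarantees).** *Let $g\ge2$ and $\beta_h=1/g$.*

*(A) For every $\Omega>0$, the factor $e^{-2\Omega}$ in (3) is tight for $\widehat S$.*

*(B) For each $\gamma<1-1/g$, there is a constant $C$ with the following property. For all large $\Omega$, some instance has an admissible state with $J(S^\star)\ge\gamma$ and $J(\mathcal A\cup\widehat S)\le Ce^{-2\Omega}$.*

*(C) For every $\Delta<2\Omega$ and every selector, some instance has an admissible state of margin greater than $\Delta$ in which $\Pr[S=S^\star]\le1/g$.*

### 3.3 Dependence on the Oracle Mass

The constants in Theorem 1 are approached on instances where the oracle retains almost nothing or almost everything. We next fix the oracle mass. Assume $\beta_h=1/g$ and $0<\gamma<1$. Let $F_g(\gamma)$ be the best lower bound on $\mathbb EJ(\mathcal A\cup S)$ that a selector can guarantee when it is given $\Omega$ and the promise $J(\mathcal A\cup S^\star)\ge\gamma$.

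**Theorem 5 (Minimax retention curve).** *For equal weights and all $g\ge1$, $\Omega>0$, and $0<\gamma<1$,*

$$F_1(\gamma)=\frac{\gamma}{\gamma+e^\Omega(1-\gamma)},\qquad \frac1{20}\le\frac{F_g(\gamma)}{F_1(\gamma)\,\max\{\gamma,\ 1/g,\ e^{-\Omega}\}}\le27.$$

Relative to one head, a group therefore pays a factor of order $\max\{\gamma,1/g,e^{-\Omega}\}$. When $\gamma$ is very close to one, constant factors in $F_g$ conceal the loss $1-F_g$. In that regime we obtain an exact limit.

**Theorem 6 (Staircase for lost mass).** *Let $g$ be even and the weights equal. Fix an integer $k\ge0$ and $\alpha$ with $1+\frac1{k+1}<\alpha<1+\frac1k$, where $1/0=\infty$. Then*

$$\lim_{\Omega\to\infty}\Big[1-F_g\big(1-e^{-\alpha\Omega}\big)\Big]=\frac{k}{2(k+1)}.$$

*For $0<\alpha<1$, the limit is $1$.*

For one head, Theorem 5 shows that the loss vanishes for every $\alpha>1$. With two heads, the threshold moves to $\alpha=2$. As $\alpha$ decreases from $2$ to $1$, the unavoidable loss passes through $1/4,\ 1/3,\ 3/8,\dots$, although the oracle's loss remains exponentially small. Appendix B proves the guarantees in Theorems 5 and 6.

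## 4 Hard Instances

This section proves all the impossibility statements. We first show that they apply to the SubCenSA index itself. That index partitions each block of $b$ keys into $K_c$ clusters by farthest-first seeding and Lloyd updates. It stores the centroids $\mathbf c_j$ and counts $n_j$, and its estimate for a scaled query $\mathbf a$ is $\sum_jn_je^{\mathbf a^\top\mathbf c_j}$.

### 4.1 Caches with Identical Indices

**Lemma 7 (Realization).** *Let $1\le K_c<b$, and let the key dimension be at least $g+1$. Fix an instance and finitely many states of the form (1) with $y_h(\mathcal A)=1$. These states are realized by key caches that have the same queries, the same mandatory block, and the same SubCenSA index. That index produces the prescribed estimates.*

*Proof.* Use the scaled queries $\mathbf a_h=\mathbf e_h$ for $h=1,\dots,g$. For each block, including the mandatory one, define $\mathbf c,\boldsymbol\delta\in\operatorname{span}(\mathbf e_1,\dots,\mathbf e_g)$ by

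$$\mathbf e_h^\top\mathbf c=\log\frac{\widehat M_h(B)}b,\qquad \cosh(\mathbf e_h^\top\boldsymbol\delta)=1+\frac b2\big(y_h(B)-1\big).$$

Choose $R$ larger than $2\|\boldsymbol\delta\|_2$ for all blocks and states. The first group of keys consists of $\mathbf c+\boldsymbol\delta$, $\mathbf c-\boldsymbol\delta$, and $b-K_c-1$ copies of $\mathbf c$. The other groups are the singletons $\mathbf c+jR\mathbf e_{g+1}$ for $1\le j<K_c$. The true mass for head $h$ is

$$\frac{\widehat M_h(B)}b\big(b-2+2\cosh(\mathbf e_h^\top\boldsymbol\delta)\big)=y_h(B)\widehat M_h(B).$$

Every group has diameter below $R$, and distinct groups are at distance at least $R$. From any first seed, farthest-first seeding therefore picks one seed per group. Nearest-seed assignment recovers the groups, and Lloyd updates preserve them. The centroids are $\mathbf c+jR\mathbf e_{g+1}$ for $0\le j<K_c$, with counts $b-K_c+1,1,\dots,1$. These do not depend on the state, and they give the estimate $\widehat M_h(B)$. □

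Our lower bounds thus hold even for selectors that see the queries, the mandatory keys, and the entire index. This includes the default configuration $b=64$, $K_c=2$.

**Conventions.** Below, unspecified multipliers are one. Unspecified estimates, including those of $\mathcal A$, are zero. A head *owns* a block if it is the only head with a nonzero estimate there. To obtain a legal instance, replace the zeros by a sufficiently small positive number. There are finitely many states, so this changes every value of $J$ and $\widehat J$ by arbitrarily little and preserves strict inequalities.

We draw the state from a prior. Since the selector's output is independent of the state, its average retained optional mass is at most the sum of the $m$ largest prior means of $J(B)$. Some state is at least as bad as this average.

This averaging bound and the oracle mass are unchanged if each optional block's estimates are divided among $t$ copies and the budget is multiplied by $t$. Blocks with zero estimates can also be added. The bounds obtained by averaging therefore persist for arbitrarily large budgets and arbitrarily small read fractions.

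### 4.2 Hidden Needles

Each head $h$ owns $n$ *candidate* blocks of estimate $v_h$. There are also $D$ *background* blocks, each with estimate $1/D$ for every head. Choose a uniformly random set of *active* heads of a prescribed size. Each active head has multiplier $\kappa$ on one uniformly random candidate of its own, called its *needle*. Each inactive head has multiplier $\kappa$ on the whole background.

*Optimality in Theorem 1(A).* Take one active head, $m=1$, $v_h=v/\beta_h$, and $D=\lceil v^{-2}\rceil$. As $v\to0$, the active head's normalizer tends to $1$, and the others tend to $\kappa$. Hence

$$\frac{J(B)}v\longrightarrow\begin{cases}\kappa&\text{for the needle,}\\ 1&\text{for the active head's other candidates,}\\ \theta&\text{for all remaining candidates,}\\ 0&\text{for background blocks.}\end{cases} \tag{8}$$

In these units, the oracle retains $\kappa$, whereas each candidate has prior mean

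$$\frac1g\Big(1+\frac{\kappa-1}n\Big)+\Big(1-\frac1g\Big)\theta.$$

Dividing by $\kappa$ and letting $n\to\infty$ gives $\Psi(\theta)$. □

*Proof of Proposition 4(C).* Take $n=1$ in (8). The margin tends to $\log(\kappa/\theta)=2\Omega$, and the needle is uniform among $g$ blocks. □

*Optimality in Theorem 1(B).* Keep one active head and $v_h=v/\beta_h$, but take $D=1$ and $m=N-1$. Wherever the estimate is nonzero, replace the multiplier $y$ by $\kappa/y$. The first three limits in (8) become $\theta$, $1$, and $\kappa$, and the background limit becomes infinite.

Exactly one block must be dropped. The oracle loses $\theta$ in these units, and every selector loses on average at least

$$\frac1g\Big(1+\frac{\theta-1}n\Big)+\Big(1-\frac1g\Big)\kappa.$$

Dividing by $\theta$ and letting $n\to\infty$ gives $\Psi(\kappa)$. □

*Optimality in Theorem 3(B).* Suppose that a selector guarantees the ratio $c\Psi(e^{-\Omega})$ for all $\Omega$ without being given $\Omega$. Fix $0<\varepsilon<1$ and take

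$$m=1,\quad \kappa=\varepsilon^{-2},\quad n=\lceil\varepsilon^{-3}\rceil,\quad D=\lceil v^{-2}\rceil,\quad \beta_1v_1=v,\quad \beta_hv_h=\varepsilon v\ \ (h\ge2).$$

Let $\pi_h$ be the probability of choosing a candidate of head $h$. Send $v\to0$ along a sequence on which these probabilities converge.

The state with all multipliers equal to one has oscillation zero, so it forces $c\le\pi_1+\varepsilon$. Next let head $h\ge2$ be the only active head, and average over its needle. In units of $\varepsilon v$, the oracle retains $\kappa$, and the selector retains at most $\pi_h(1+\kappa/n)+\theta/\varepsilon\le\pi_h+2\varepsilon$. Since $\kappa\Psi(\theta)\ge1/g$, we obtain $c/g\le\pi_h+2\varepsilon$. Summing over heads gives $c(2g-1)/g\le1+2g\varepsilon$. Now let $\varepsilon\to0$. □

*Upper bound on $F_g$ in Theorem 5 for $\gamma\le1/3$.* Use $m=\lceil3\gamma g\rceil\le g$ as both the budget and the number of active heads. Take $n=\lceil\kappa\rceil$ and $v_h=v=3\gamma g\theta/m\le\theta$. An active head has normalizer $1+(n+\kappa-1)v<3$. The needles therefore have group mass greater than $m\kappa v/(3g)=\gamma$.

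Active normalizers are at least $1$, and inactive normalizers are at least $\kappa$. Since $1+(\kappa-1)/n\le2$, each candidate has prior mean at most $(v/g)(2m/g+\theta)$. Background blocks have mass at most $1/D$ and satisfy the same bound for large $D$. Hence

$$F_g(\gamma)\le3\gamma\theta\,(6\gamma+2/g+\theta)\le27\,\gamma\theta\max\{\gamma,1/g,\theta\}.$$

Finally, $\gamma\theta\le\gamma/(\gamma+\kappa(1-\gamma))$. □

### 4.3 Flat Estimates

*Optimality in Theorem 2.* For (A), let head $h$ own $N_h=\lfloor\beta_hn\rfloor$ blocks of estimate one. Put $s_h=1/(1+e^{\omega_h/2})$. Give multiplier $e^{\omega_h}$ to a uniformly random subset of $m_h=\lfloor s_hN_h\rfloor$ of these blocks, and set $m=\sum_hm_h$.

As $n\to\infty$, every block has prior mean $(1+o(1))/n$. Any selector therefore retains on average at most $\sum_h\beta_hs_h+o(1)$. The union of the random subsets has mass tending to

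$$\sum_h\beta_h\frac{e^{\omega_h}s_h}{e^{\omega_h}s_h+1-s_h}=\sum_h\beta_h(1-s_h).$$

The difference tends to $\tau_G$, because $1-2s_h=\tanh(\omega_h/4)$.

For (B), use $m=1$ and two blocks with estimate one for every head. Give the multipliers $e^{\omega_h}$ to the block that the deterministic selector omits. Its regret is $\sum_h\beta_h\tanh(\omega_h/2)$. □

From now on, write

$$\phi(t)=\frac{\kappa t}{1+(\kappa-1)t},\qquad \phi^{-1}(t)=\frac{t}{t+\kappa(1-t)}. \tag{9}$$

The function $\phi$ is increasing and concave on $[0,1]$.

*Remaining upper bounds in Theorem 5.* Make all heads identical, with $N$ equal estimates and multiplier $\kappa$ on one uniformly random $m$-subset. The oracle retains $\phi(m/N)$, while every selector retains $m/N$ on average. Letting $m/N$ approach $\phi^{-1}(\gamma)$ from above gives

$$F_g(\gamma)\le\phi^{-1}(\gamma)\qquad\text{for every }g. \tag{10}$$

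This bounds $F_1$, and it gives the required bound on $F_g$ for $\gamma>1/3$. □

For $0<\alpha<1$, (10) also gives $F_g(1-\kappa^{-\alpha})\le\kappa^{\alpha-1}\to0$. This is the last claim of Theorem 6.

### 4.4 Complementary Levels

*Lower bound on the loss in Theorem 6.* The case $k=0$ is trivial. For $k\ge1$, choose $\eta$ with $\alpha-1<\eta<1/k$. Each head $h$ owns blocks $B_{h,0},\dots,B_{h,k}$, where $B_{h,j}$ has estimate $\kappa^{-j\eta}$. The budget is $m=g(k+2)/2$.

Draw $i$ uniformly from $\{0,\dots,k\}$. A fixed half of the heads receive level $L_h=i$, and the other half receive level $L_h=k-i$. Head $h$ has multiplier $\kappa$ on $B_{h,L_h}$.

The set $\{B_{h,j}:j\le L_h\}$ has exactly $m$ blocks in every state. Under it, each head loses at most

$$\frac{k\,\kappa^{-(L_h+1)\eta}}{\kappa^{1-L_h\eta}}=k\kappa^{-1-\eta},$$

which is less than $\kappa^{-\alpha}$ for large $\kappa$. The promise on the oracle therefore holds.

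The block $B_{h,L_h}$ has mass at least $\kappa^{1-k\eta}\to\infty$, while the head's other blocks have mass at most one. Each level is uniform, so every block has prior mean $1/(g(k+1))+o(1)$. Every selector thus retains on average at most $\frac{k+2}{2(k+1)}+o(1)$, and loses at least $\frac{k}{2(k+1)}-o(1)$. □

### 4.5 One Diffuse Head

*Proof of Proposition 4(A) and (B).* Take $m=1$ and positive $t,t'$ with $(g-1)t<t'\le gt<1/2$. Heads $2,\dots,g$ put estimate $t$ on a common block $B_1$. Head $1$ puts estimate $t'$ on a block $B_2$. Each head spreads the rest of a unit total evenly over $D>g/t'$ background blocks. Then $\widehat S=\{B_2\}$.

Give heads $2,\dots,g$ multiplier $\kappa$ on $B_1$, and give head $1$ multiplier $\kappa$ on the background. The true group masses are

$$J(B_1)=\frac{g-1}g\,\phi(t),\qquad J(B_2)=\frac1g\,\phi^{-1}(t').$$

As $t\to0$ and $t'/t\to g-1$, the ratio $J(B_2)/J(B_1)$ tends to $\theta^2$. This proves (A).

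For (B), choose $c>0$ with $\frac{g-1}g\cdot\frac c{1+c}>\gamma$, and set $t=c\theta$. For $\kappa>2gc$, we obtain $J(B_1)>\gamma$ and $J(B_2)\le2c\theta^2$. Thus $C=3c$ suffices after the zeros are perturbed. □

## 5 Conclusions

We determined the optimal worst-case retention ratio, lost-mass ratio, and additive regret of randomized one-shot selection under a given oscillation bound. For groups of at least two heads, the SubCenSA retention bound is tight for self-normalization, but other selectors improve it. The recovery margin cannot be improved, and neither can the exponent of the lost-mass ratio. For equal head weights, we also described how these limits depend on the mass available to the oracle.

**Limitations and future work.** All results concern the worst case at a fixed attention state, and we make no claim about accuracy or latency on trained models. The hard caches are synthetic, and we impose no bound on their key norms. The lower bounds do not cover richer indices or selectors that read some optional blocks before choosing others. The selectors for Theorem 5 with $g\ge2$ and $\gamma>0.9$, and for Theorem 6, come from minimax duality and are not shown to be efficient. The exact value of $F_g$ for $g\ge2$ at finite $\Omega$ remains open, as does the staircase for odd $g\ge3$ and at its jump points.

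## A Selector Analysis

Let $\sigma^\star$ be the indicator of $S^\star$. Inner products $\langle\cdot,\cdot\rangle$ run over all atoms, with $\sigma_{\mathcal A}=\sigma^\star_{\mathcal A}=1$.

### A.1 Guarantees in Theorem 1

**Lemma 8 (One point for all head weights).** *Let $U\subset(0,\infty)^g$ be nonempty, compact, and convex. There are $\mathbf u^+,\mathbf u^-\in U$ such that, for all $\mathbf w\in[\theta,1]^g$ and $\mathbf u'\in U$,*

$$\mathbf w^\top\mathbf u^+\ge\psi(\theta)\,\mathbf w^\top\mathbf u',\qquad \mathbf w^\top\mathbf u^-\le\psi(\kappa)\,\mathbf w^\top\mathbf u'.$$

*Proof.* For $\lambda>0$, set $z_h(\mathbf u)=u_h+\lambda\sum_{j\ne h}u_j$. With $s_h=u_h/\sum_ju_j$, we have

$$\sum_h\frac{u_h}{z_h(\mathbf u)}=\sum_h\frac{s_h}{\lambda+(1-\lambda)s_h}. \tag{11}$$

The summand is concave on $[0,1]$ for $\lambda\le1$ and convex for $\lambda\ge1$. By Jensen's inequality, (11) is at most $1/\psi(\lambda)$ in the first case and at least $1/\psi(\lambda)$ in the second.

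Take $\lambda=\theta$. By Brouwer's theorem, the map $\mathbf u\mapsto\operatorname{proj}_U\big(\mathbf u+(1/z_h(\mathbf u))_h\big)$ has a fixed point $\mathbf u^+$. Write $z_h=z_h(\mathbf u^+)$. The projection condition says that $\mathbf u^+$ maximizes $\sum_hu'_h/z_h$ over $\mathbf u'\in U$. Since $w_j\ge\theta w_h$ for all $j$ and $h$, we also have $w_hz_h\le\mathbf w^\top\mathbf u^+$. Therefore

$$\mathbf w^\top\mathbf u'=\sum_hw_hz_h\frac{u'_h}{z_h}\le(\mathbf w^\top\mathbf u^+)\sum_h\frac{u_h^+}{z_h}\le\frac{\mathbf w^\top\mathbf u^+}{\psi(\theta)}.$$

Now take $\lambda=\kappa$ and subtract the vector $(1/z_h(\mathbf u))_h$ before projecting. A fixed point $\mathbf u^-$ minimizes $\sum_hu'_h/z_h$ over $U$, where now $z_h=z_h(\mathbf u^-)$. Since $w_j\le\kappa w_h$, we have $w_hz_h\ge\mathbf w^\top\mathbf u^-$. Both inequalities in the last display reverse, giving $\mathbf w^\top\mathbf u'\ge\mathbf w^\top\mathbf u^-/\psi(\kappa)$. □

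*Proof of the guarantees in Theorem 1.* Apply Lemma 8 to $\{\mathbf u(\sigma):\sigma\in Q\}$ and to $\{\mathbf u(\mathbf 1-\sigma):\sigma\in Q\}$. Both sets lie in $(0,\infty)^g$ because $1\le m<N$. This proves that (4) and (5) are feasible.

For each fixed $\sigma'$, the constraints are linear in $\mathbf w$. Any solution therefore satisfies them throughout $[\theta,1]^g$. Taking $\mathbf w$ from (2) gives, for solutions of (4) and (5) respectively,

$$\mathbb EJ(S)\ge\mathbf w^\top\mathbf u(\sigma)\ge\psi(\theta)\,\mathbf w^\top\mathbf u(\sigma^\star)\ge\theta\psi(\theta)J(S^\star),$$

$$\mathbb E\ell(S)\le\kappa\,\mathbf w^\top\mathbf u(\mathbf 1-\sigma)\le\kappa\psi(\kappa)\,\mathbf w^\top\mathbf u(\mathbf 1-\sigma^\star)\le\kappa\psi(\kappa)\ell(S^\star).$$

For the deterministic version, minimize $\sum_B\sigma'_B$ over $\sigma'\in[0,1]^{\mathcal O}$ subject to the $g$ equations $\mathbf u(\sigma')=\mathbf u(\sigma)$. An optimal vertex has coordinate sum at most $m$ and at most $g$ fractional coordinates. If any coordinate is fractional, at most $m-1$ coordinates equal one. The support $S$ thus has at most $m+g-1$ blocks. It satisfies $\widehat p_h(S)\ge\widehat p_h(\sigma)$ for every head, so the corresponding chain above remains valid for $S$. □

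### A.2 Guarantees in Theorem 2

**Lemma 9 (Total variation from a tilted estimate).** *Let $\omega>0$ and $c=2\sinh(\omega/2)$. Let $p\propto y\widehat M$ and $r\propto\widehat Me^{-c\sigma}$ be probability vectors, where $\widehat M>0$, $1\le y\le e^\omega$, and $\sigma$ is any real vector. Then*

$$\operatorname{TV}(p,r)\le\tanh(\omega/4)+\langle p-r,\sigma\rangle.$$

*Proof.* Let $T=\{x:p(x)>r(x)\}$ and $t=p(T)-r(T)=\operatorname{TV}(p,r)$. We may assume $t>0$. Apply the log-sum inequality on $T$ and its complement to both relative entropies. This gives

$$\langle p-r,\log(p/r)\rangle\ge t\int_{r(T)}^{p(T)}\frac{ds}{s(1-s)}\ge4t\operatorname{artanh}t.$$

The second step holds because the integrand is convex and symmetric about $1/2$. Among intervals of length $t$, the centered one therefore has the smallest integral.

On the other hand, $\log(p/r)$ equals $\log y+c\sigma$ plus a constant, and $\langle p-r,\log y\rangle\le\omega t$. Consequently,

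$$c\langle p-r,\sigma\rangle\ge H(t),\qquad H(t)=4t\operatorname{artanh}t-\omega t.$$

The function $H$ is convex on $[0,1)$. At $t_0=\tanh(\omega/4)$, it satisfies $H(t_0)=0$ and $H'(t_0)=4t_0/(1-t_0^2)=c$. Thus $H(t)\ge c(t-t_0)$, which proves the claim. □

*Proof of the guarantees in Theorem 2.* (A) Let $\sigma$ minimize (6), and let $r_h$ be the probability vector proportional to $\widehat M_he^{-c_h\sigma}$. First-order optimality gives $\sum_h\beta_h\langle r_h,\sigma^\star-\sigma\rangle\le0$. Since $\sigma^\star$ is an indicator, Lemma 9 gives

$$\langle p_h-r_h,\sigma^\star-\sigma\rangle\le\operatorname{TV}(p_h,r_h)-\langle p_h-r_h,\sigma\rangle\le\tanh(\omega_h/4).$$

Multiply by $\beta_h$, sum over heads, and add the optimality inequality. The result is $J(S^\star)-\mathbb EJ(S)\le\tau_G$.

(B) Define $f=(1+\mathbf 1_{S^\star}-\mathbf 1_S)/2$, a function from atoms to $[0,1]$. Let $\phi_h$ be the function (9) with $\kappa=e^{\omega_h}$. By (1), the ratio $\langle p_h,f\rangle/\langle p_h,1-f\rangle$ is at most $e^{\omega_h}$ times the corresponding ratio for $\widehat p_h$. Equivalently, $\langle p_h,f\rangle\le\phi_h(\langle\widehat p_h,f\rangle)$. Bounding $\phi_h$ by its tangent at $1/2$ yields

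$$p_h(S^\star)-p_h(S)\le\tanh(\omega_h/2)+\operatorname{sech}^2(\omega_h/2)\big(\widehat p_h(S^\star)-\widehat p_h(S)\big).$$

By the choice of $S$, the $\beta$-weighted sum of the last terms is nonpositive. □

### A.3 Guarantees in Theorem 3

*Proof.* (A) First-order optimality in (7) gives $\sum_h\beta_h\widehat M_h(S^\star)/\widehat M_h(\sigma)\le1$. By (1), it follows that $\sum_h\beta_hp_h(S^\star)/p_h(\sigma)\le\kappa$. The Cauchy–Schwarz inequality then gives

$$\Big(\sum_h\beta_h\sqrt{p_h(S^\star)}\Big)^2\le\Big(\sum_h\beta_hp_h(\sigma)\Big)\Big(\sum_h\beta_h\frac{p_h(S^\star)}{p_h(\sigma)}\Big)\le\kappa\,\mathbb EJ(S).$$

The left side is at least $J(S^\star)^2$, because $\sqrt t\ge t$ on $[0,1]$. Dropping cross terms shows that it is also at least $J(S^\star)\min_h\beta_h$. The rounding in Appendix A.1 does not decrease any $\widehat M_h(\sigma)$, so the argument applies to the rounded set as well.

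(B) Let $S_h$ be the top $m$ blocks under $\widehat p_h$. By (2), $p_h(S_h)\ge\theta p_h(S^\star)$, and hence $\sum_hJ(S_h)\ge\theta J(S^\star)$. Combining this with (3) gives

$$\mathbb EJ(S)\ge\frac{(g-1)\theta^2+\theta}{2g-1}J(S^\star)=\frac g{2g-1}\Psi(\theta)J(S^\star).\qquad\square$$

## B Guarantees at a Given Oracle Mass

### B.1 One Head

*Proof that $F_1(\gamma)\ge\phi^{-1}(\gamma)$.* Choose $\sigma\in Q$ to maximize $\sum_B\widehat M(B)\log(1+(\kappa-1)\sigma_B)$. First-order optimality gives

$$\sum_x\widehat M(x)\frac{\sigma_x^\star-\sigma_x}{1+(\kappa-1)\sigma_x}\le0.$$

For $s\in\{0,1\}$, $t\in[0,1]$, and $y\in[1,\kappa]$, checking the two values of $s$ shows that

$$y\big(s-\phi(t)\big)\le\frac{\kappa(s-t)}{1+(\kappa-1)t}.$$

Apply this with $(s,t,y)=(\sigma_x^\star,\sigma_x,y(x))$, multiply by $\widehat M(x)$, and sum over atoms. Together with the concavity of $\phi$, this yields

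$$\gamma\le\langle p,\sigma^\star\rangle\le\sum_xp(x)\phi(\sigma_x)\le\phi(\langle p,\sigma\rangle).$$

Since $\langle p,\sigma\rangle=\mathbb EJ(\mathcal A\cup S)$, the claim follows. With (10), this determines $F_1$. □

### B.2 Reduction to a Prior

Fix an instance, and consider the admissible states with $J(\mathcal A\cup S^\star)\ge\gamma$. There are finitely many possible selections, and payoffs lie in $[0,1]$. By the minimax theorem, a value can be guaranteed on all these states if, for every finitely supported prior on them, some selection achieves that value on average.

Fix such a prior $\mu$, with states indexed by $i$. For each head, define

$$\bar p_h=\sum_i\mu_ip_h^i,\qquad P_h(i,x)=\mu_ip_h^i(x),\qquad \Pi_h(i,x)=\mu_i\bar p_h(x).$$

Thus $\Pi_h$ is the product of the marginals of $P_h$. Set

$$E=\{(i,x):x\in\{\mathcal A\}\cup S_i^\star\},\qquad \ell_h=P_h(E^c),\qquad \rho_h=\Pi_h(E).$$

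The promise implies $\sum_h\beta_h\ell_h\le1-\gamma$. Choosing the oracle set of an independent draw from $\mu$ retains average mass $\rho=\sum_h\beta_h\rho_h>0$. It therefore suffices to bound $\rho$ from below, uniformly over instances and priors.

For a fixed head, let $f=P_h/\Pi_h$, $\xi_i=1/\sum_xM_h^i(x)$, and $\zeta_x=\widehat M_h(x)/\bar p_h(x)$. Then (1) gives

$$\xi_i\zeta_x\le f(i,x)\le\kappa\,\xi_i\zeta_x. \tag{12}$$

Both proofs below use independent draws $(i,x)$ and $(i',x')$ from $P_h$. Each of the crossed pairs $(i,x')$ and $(i',x)$ has law $\Pi_h$.

### B.3 Lower Bound on $F_g$ in Theorem 5

*Proof.* First suppose that $\gamma\le0.9$, so that $F_1(\gamma)\le10\gamma\theta$. Theorem 1(A) gives

$$F_g(\gamma)\ge\gamma\Psi(\theta)\ge\gamma\theta\max\{1/g,\theta\}.$$

The selector of Theorem 3(A) retains total mass at least $J(\mathcal A)+\theta J(S^\star)^2\ge\theta\gamma^2/2$. The better of these two guarantees proves the claim in this range.

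For $\gamma>0.9$, use Appendix B.2. Fix a head and $t>0$. Splitting each event according to $E$ and applying (12) gives

$$P_h(\xi_i\zeta_x\le t)\le\ell_h+\kappa t\rho_h,\qquad \Pi_h(\xi_i\zeta_x>t)\le\rho_h+\ell_h/t.$$

If $\xi_i\zeta_x$ and $\xi_{i'}\zeta_{x'}$ both exceed $t$, then so does at least one of $\xi_i\zeta_{x'}$ and $\xi_{i'}\zeta_x$. Therefore

$$(1-\ell_h-\kappa t\rho_h)_+^2\le2(\rho_h+\ell_h/t).$$

The function $s\mapsto s_+^2$ is convex and nondecreasing. Averaging over heads thus gives

$$(\gamma-\kappa t\rho)_+^2\le2\big(\rho+(1-\gamma)/t\big).$$

Taking $t=\gamma/(2\kappa\rho)$ and rearranging, we obtain

$$\rho\ge\frac{\gamma^3}{8\gamma+16\kappa(1-\gamma)}\ge\frac{\gamma^2}{16}F_1(\gamma)\ge\frac{F_1(\gamma)}{20}.$$

Since $\max\{\gamma,1/g,\theta\}\le1$, the proof is complete. □

### B.4 Upper Bound on the Loss in Theorem 6

*Proof.* Use Appendix B.2 with $\gamma=1-\kappa^{-\alpha}$. Since $\alpha>1+1/(k+1)$, we can choose $\varepsilon>0$ such that $\delta=\alpha-1-2\varepsilon$ satisfies $(k+1)\delta>1+3\varepsilon$.

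Fix a head. Rescale $\xi$ and $\zeta$ by reciprocal constants so that $\mathbb E_\mu\xi=1$. By (12), $\mathbb E_{\bar p_h}\zeta\le\mathbb E_{\Pi_h}f=1$. Call a pair $(i,x)$ *good* if

$$\xi_i\le\kappa^\varepsilon,\qquad \zeta_x\le\kappa^\varepsilon,\qquad f(i,x)\ge\kappa^{-\varepsilon}.$$

Under $P_h$, each condition fails with probability at most $\kappa^{-\varepsilon}$. For the first two this is Markov's inequality, and for the third it follows from $P_h=f\,\Pi_h$. A good pair satisfies $\xi_i\zeta_x\ge\kappa^{-1-\varepsilon}$, and hence $\log_\kappa\xi_i\in[-1-2\varepsilon,\varepsilon]$.

Divide this range into $k+1$ intervals of length less than $\delta$, numbered in increasing order. Let $L(i)$ be the number of the interval containing $\log_\kappa\xi_i$, assigning states outside the range to the first interval. The variables $L(i)$ and $L(i')$ are independent and identically distributed on $k+1$ values. They agree with probability at least $1/(k+1)$, so

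$$\Pr[L(i)<L(i')]\le\frac{k}{2(k+1)}.$$

If both drawn pairs are good and $L(i)\ge L(i')$, then

$$f(i,x')\ge\xi_i\zeta_{x'}>\kappa^{-\delta}\xi_{i'}\zeta_{x'}\ge\kappa^{-\delta-1-\varepsilon}=\kappa^{\varepsilon-\alpha}.$$

Because $(i,x')$ has law $\Pi_h$, it follows that

$$\Pi_h\big(f\le\kappa^{\varepsilon-\alpha}\big)\le\frac k{2(k+1)}+6\kappa^{-\varepsilon}.$$

The part of $E^c$ on which $f>\kappa^{\varepsilon-\alpha}$ has $\Pi_h$-measure at most $\kappa^{\alpha-\varepsilon}\ell_h$. Add these two bounds, average over heads, and use $\sum_h\beta_h\ell_h\le\kappa^{-\alpha}$. This gives

$$1-\rho\le\frac k{2(k+1)}+7\kappa^{-\varepsilon}.$$

The bound is uniform over instances and priors, so it also holds for $1-F_g(\gamma)$. Letting $\kappa\to\infty$ and combining with Section 4.4 proves the stated limit. □
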